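# Minimax Regret of the Personalised Federated 𝒳-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, the minimax regret of the federated 𝒳-armed bandit in which each client maximises a mixture of its own objective and the average objective. Arabzadeh, Grant and Leslie (2024) bounded this regret by $\widetilde O(T^{(d+2)/(d+3)})$, where $d$ is the near-optimality dimension, and left its tightness open. We prove matching upper and lower bounds, free of logarithmic factors, for every horizon, number of clients and level of personalisation. The exponent $(d+2)/(d+3)$ is optimal for a fixed federation, but the rate improves polynomially when clients are numerous or the mixture is close to either extreme. Our algorithm does not need to know $d$. When $d$ is known, it uses $O(\log\log T)$ communication rounds in expectation.

## 1 Introduction

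Personalisation changes the cost of learning together. Consider hospitals tuning a dose, each of which values outcomes both among its own patients and across the whole population. A hospital can assess a promising dose only if the others try it too, and that dose may suit their patients poorly. The federation must decide how much of this exploration is worthwhile, and how much of it can serve several members at once.

Arabzadeh et al. (2024) formalised this problem for the 𝒳-armed bandit (XAB) of Bubeck et al. (2011). Each of $M$ clients places weight $\alpha$ on its local objective and weight $1-\alpha$ on the global average. Their algorithm `PF-XAB` has a regret bound of $\widetilde O(T^{(d+2)/(d+3)})$, uses logarithmically many communication rounds, and stops at a depth chosen using $d$. They note that no lower bound is available. This article identifies the optimal regret as a function of $T$, $M$, $\alpha$ and $d$ together.

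### 1.1 Federated and Batched Bandits

For finitely many arms, mixed objectives were studied by Shi et al. (2021), Réda et al. (2022) and Shidani and Vakili (2024). Salgia et al. (2023) treated kernel bandits and showed that exploring for other clients raises the regret exponent. Their rate is tight in $T$ up to logarithms. For Matérn smoothness one it has the form above, with the ambient dimension in place of $d$. Our lower bound builds on the same conflict between clients.

For the XAB with $\alpha=0$, Li et al. (2024a) obtained regret $\widetilde O((MT)^{(d+1)/(d+2)})$ plus a term superlinear in $M$, and a lower bound with the same exponent. Li et al. (2024b) optimised local objectives under similarity assumptions. Like them, we let the clients search together down to the depth at which their differences begin to matter.

Several other ideas inform our method. Feng et al. (2022) skip depths to solve single-agent Lipschitz bandits in $O(\log\log T)$ batches, and Feng (2026) does so without knowing the dimension. Both lose logarithmic factors in the regret. For finitely many arms, such factors can be removed by relaxing confidence near the final scale (Audibert and Bubeck, 2009) and by median elimination (Even-Dar et al., 2006), which has variants with few rounds (Agarwal et al., 2017).

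Median elimination does not transfer directly to a federation. Halving every client's candidate set need not shrink the union of those sets, and it is the union that must be sampled. Our main algorithmic device, a *credit test*, overcomes this obstacle.

### 1.2 Main Contributions

Write $\beta=1-\alpha$, and let $D\ge d$ be the dimension of the partition (Section 2.4). Define

$$r=\max\{1/T,\ r_{\rm glob},\ r_{\rm loc},\ r_{\rm col}\},\tag{1}$$

where

$$r_{\rm glob}=(MT)^{-\frac1{d+2}},\qquad r_{\rm loc}=\min\Big\{\alpha,\Big(\frac{\alpha^2}{T}\Big)^{\frac1{d+2}}\Big\},$$

$$r_{\rm col}=\min\Big\{\alpha,\ \beta,\ \Big(\frac{\alpha\beta^2}{T}\Big)^{\frac1{d+3}},\ \Big(\frac{\alpha^{1+D-d}\beta^2}{MT}\Big)^{\frac1{D+3}}\Big\}.$$

These three terms measure the costs of learning the global objective, learning the local objectives, and exploring for other clients. Our contributions are the following.

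1. We give an algorithm, `PF-Credit`, with expected regret $O(MTr)$ uniformly in $M$, $T$ and $\alpha$, without knowledge of $d$ (Theorem 3.6).
2. We show that it uses $O(\log\log T)$ communication rounds in expectation when $d$ is known, and $O(\log T\log\log T)$ otherwise.
3. We prove that every algorithm has worst-case regret $\Omega(MTr)$, even with unlimited communication (Theorem 4.2).

## 2 Preliminaries

This section fixes the model and the assumptions. We write $[n]=\{1,\dots,n\}$. Unless stated otherwise, the symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on the parameters $\nu_1,\rho,C$ introduced below.

### 2.1 Problem Formulation

**Clients and local models.** Each of $M\ge2$ clients has a measurable local objective $\mu_m:\mathcal X\to[0,1]$. In each of $T\ge3$ rounds, client $m$ pulls an arm $x_{m,t}$ and receives a reward in $[0,1]$ with mean $\mu_m(x_{m,t})$. Given the arms pulled, rewards are independent of each other and of the past.

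**Global and personalised models.** For a known $\alpha\in[0,1]$, the global and personalised objectives are

$$\mu=\frac1M\sum_{m=1}^M\mu_m,\qquad \mu'_m=\alpha\mu_m+\beta\mu .$$

**Communication.** Time is divided into *batches*, each of which costs one communication round. The server sends instructions before a batch, and the clients return sums of rewards after it.

### 2.2 Performance Measure

Let $\mu_m^{\prime*}=\sup_x\mu'_m(x)$, and call $\Delta_m(x)=\mu_m^{\prime*}-\mu'_m(x)$ the *gap* of $x$. We study the expectation of the regret

$$R(T)=\sum_{t=1}^T\sum_{m=1}^M\Delta_m(x_{m,t}).$$

### 2.3 Hierarchical Partitioning

All parties share an infinite binary tree of non-empty measurable sets, called *nodes*. The root, at depth $0$, is $\mathcal X$, and each node is the disjoint union of its two children. Each node $v$ has a fixed representative point. Pulling $v$ means pulling that point, and $\mu(v)$ and $\Delta_m(v)$ denote values there.

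### 2.4 Assumptions

Fix known constants $\nu_1\ge1$ and $\rho\in(0,1)$. Put $D=\log2/\log(1/\rho)$, so that there are $\rho^{-Dh}$ nodes at depth $h$.

**Assumption 2.1 (Local Smoothness).** For every $m$ and all $x,y$ in a common node of depth $h$,
$$\Delta_m(y)\le\Delta_m(x)+\max\{\Delta_m(x),\nu_1\rho^h\}.$$

**Assumption 2.2 (Near-optimality Dimension).** There are $C\ge1$ and $d\in[0,D]$ such that, for every $m$ and $h$, at most $C\rho^{-dh}$ nodes of depth $h$ contain a point with $\Delta_m\le\nu_1\rho^h$.

These are the properties used in the proof of Arabzadeh et al. (2024), whose $d'$ is our $d$. Requiring $\nu_1\ge1$ loses nothing, since enlarging $\nu_1$ changes $C$ only by a constant factor.

**Remark 2.3.** Assumption 2.1 is the usual weak Lipschitz condition, for the dissimilarity induced by the tree. It follows from weak Lipschitzness of the $\mu'_m$, or Lipschitzness of the $\mu_m$, under any dissimilarity for which depth-$h$ nodes have diameter at most $\nu_1\rho^h$. Arabzadeh et al. state weak Lipschitzness for $\mu_m$ but apply it to $\mu'_m$. The distinction matters: Appendix A.7 shows that imposing it only on the $\mu_m$ can make linear regret unavoidable.

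For each client, fix a nested sequence of *optimal nodes*, one per depth, on which $\inf\Delta_m=0$. By Assumption 2.1, $\Delta_m\le\nu_1\rho^h$ throughout the optimal node of depth $h$.

## 3 Algorithm and Analysis

Phased elimination usually compares each node with the empirical best. This requires all estimates to be accurate at once, which costs a logarithmic factor. We instead compare nodes with a *floor* $L_m$, which approximates $\mu_m^{\prime*}$ from below. Floors are raised by a test that tolerates a small fraction of inaccurate estimates.

### 3.1 The `PF-Credit` Algorithm

**Estimates.** An estimate has an accuracy $\delta>0$ and a strength $\tau\ge2$, and always uses fresh pulls.

- A *local estimate* of $\alpha\mu_m(v)$ is $0$ if $\alpha\le\delta$. Otherwise it is $\alpha$ times the mean reward of $\lceil2\tau\alpha^2/\delta^2\rceil$ pulls of $v$ by client $m$.
- A *global estimate* of $\beta\mu(v)$ is $0$ if $\beta\le\delta$. Otherwise it is $\beta$ times the mean reward of $\lceil2\tau\beta^2/\delta^2\rceil$ pulls of $v$. If this number exceeds $M$, it is rounded up to a multiple of $M$.

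The global pulls of a batch are listed estimate by estimate, and dealt cyclically to all $M$ clients in a fresh uniformly random order. A client that finishes early pulls its *incumbent* $y_m$, maintained by Algorithm 2, until the batch ends. An estimate is *inaccurate* if its absolute error exceeds $\delta$. The *score* of a pair $(m,v)$ is the sum of its local estimate and the global estimate for $v$.

**The credit test.** The test asks, for each participating client, whether some node in a set $A_m$ has personalised value above a threshold $\theta_m$. To answer *high*, a client must spend one unit of credit on pairs with high scores. Each estimate can support only a limited amount of credit before it is replaced by a stronger one.

> **Algorithm 1: Credit test**
>
> **Input:** sets $A_m$, thresholds $\theta_m$, accuracy $\delta$, strength $\lambda\ge2$.
>
> Let $K=\max_m|A_m|$ and $N=|\bigcup_mA_m|$. Let $J$ be the number of terms of $\lambda,\lambda^2,\lambda^4,\dots$ that are at most $\log N$.
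>
> All pairs $(m,v)$ with $v\in A_m$ start *live*, and each client holds one unit of credit. Order one local estimate per pair and one global estimate per node, all of strength $\lambda$.
>
> Credit spent on a pair is charged to both of its current estimates. An estimate of strength $\tau$ is *full* when its charge reaches its *capacity*, which is $e^\tau/K$ if it is local and $Me^\tau/N$ if it is global.
>
> **While** some pair is live:
>
> 1. Run a batch for the outstanding orders. After the first batch, each client makes at most $\lceil K\alpha^2/(J\delta^2)\rceil$ local pulls per batch and carries over the rest. A client with unfinished local orders skips steps 2–4.
> 2. Delete every live pair $(m,v)$ whose score is below $\theta_m$.
> 3. Spend credit continuously, at equal rates, on all live pairs whose client has credit left and whose two estimates are not full. Stop when no such pair remains.
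> 4. A client that has just spent all its credit answers *high*, and its pairs are deleted. It draws a *witness* node, with probabilities equal to the amounts it spent.
> 5. For each full estimate of a live pair, order an uncharged replacement whose strength is the square of the old strength.
>
> All other participating clients answer *low*.

If $J=0$, no estimate can become full, so the test ends after one batch.

**Attempts.** An attempt has a target depth $H$ and a target accuracy $\varepsilon=\nu_1\rho^H$. To construct its depths, start at $H$ and repeatedly move from $h$ to
$$\max\Big\{0,\ h-1-\Big\lfloor\frac{H-h}{8\max\{1,D\}}\Big\rfloor\Big\}$$
until $0$ is reached. Add the depth $\max\{h\le H:\nu_1\rho^h\ge\alpha\}$ if it is absent. List the depths as $0=h_0<\dots<h_P=H$, and let $a$ be the index of this distinguished depth. Only $O(\log(s+2))$ of the depths satisfy $H-h_p\le s$.

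Set
$$\varepsilon_p=\nu_1\rho^{h_p},\quad \Lambda_p=(\varepsilon_p/\varepsilon)^{1/8},\quad \lambda_p=\bar\lambda\Lambda_p,\quad q_p=\lceil6\varepsilon_{p-1}/\varepsilon_p\rceil .$$
Here $\bar\lambda\ge2$ depends only on $\rho$, and is large enough that
$$\sum_{s\ge0}\rho^{-10s/8}\exp(-\bar\lambda\rho^{-s/8})\le\rho^3/180.\tag{2}$$
The spacing of the depths gives
$$2^{h_p-h_{p-1}}\le2\Lambda_p,\qquad \varepsilon_{p-1}\le\Lambda_p\varepsilon_p/\rho,\qquad q_p\le7\Lambda_p/\rho.\tag{3}$$
The attempt limits its work through two caps,
$$\bar K=\frac{T\varepsilon^2}{\alpha^2},\qquad \bar N=\frac{MT\varepsilon^3}{\beta^2(\alpha+\varepsilon)},$$
except that $\bar K=\infty$ if $\varepsilon\ge\alpha$, and $\bar N=\infty$ if $\varepsilon\ge\beta$.

> **Algorithm 2: `PF-Credit`**
>
> **Input:** the tree, $T,M,\alpha,\nu_1,\rho$, and a starting accuracy $r_0\in[1/T,1]$.
>
> Let $H_0=\max\{h:\nu_1\rho^h\ge r_0\}$. Run attempts with $H=H_0,H_0-1,\dots,0$ until one finishes without aborting. Every client then pulls its incumbent for the remaining time.
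>
> **One attempt.** Set $W=0$. Every client starts active, with $S_m(0)=\{\text{root}\}$, $L_m(0)=0$ and $y_m=\text{root}$. For $p=1,\dots,P$:
>
> 1. *Retirement.* While the sets $S_m(p-1)$ of the active clients have maximum size above $\bar K$, or a union of size above $\bar N$, retire an active client with a largest set and add $\varepsilon_{p-1}$ to $W$. Abort if $W\ge M\varepsilon$.
> 2. *Expansion.* For each active client, let $A_m(p)$ consist of the depth-$h_p$ descendants of $S_m(p-1)$.
> 3. *Testing.* Run $q_p$ credit tests in parallel on these sets, with accuracy $\varepsilon_p$ and strength $\lambda_p$. Test $s\in[q_p]$ uses the thresholds $L_m(p-1)+s\varepsilon_p$.
> 4. *Update.* Let $s_m$ be the largest index at which $m$ answered high, or $0$ if there is none. Set $L_m(p)=L_m(p-1)+(s_m-2)_+\varepsilon_p$. If $s_m>2$, let $y_m$ be the witness from test $s_m$.
> 5. *Screening.* In one batch, draw a local estimate for each pair and a global estimate for each node, with accuracy $\varepsilon_p$ and strength $\lambda_p$. Let $S_m(p)$ contain the nodes of $A_m(p)$ with score at least $L_m(p)-3\varepsilon_p$.
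>
> A retired client keeps its floor and incumbent, and still makes its share of the global pulls.

A phase is *played* if it passes step 1. The attempt with $H=0$ has no phases and cannot abort.

In phases $p\le a$ all local estimates are zero, so the tests and the screening treat all clients identically. While the sets are identical, step 1 either retires nobody, or retires everybody and aborts. Hence
$$S_m(p)\text{ and }L_m(p)\text{ do not depend on }m\text{ for }p\le a.\tag{4}$$

### 3.2 Theoretical Analysis

Five lemmas precede the regret bound. Lemmas 3.1 and 3.2 control the estimates and the test. Lemmas 3.3 and 3.4 describe the clients' states during an attempt, and Lemma 3.5 shows when an attempt is likely to finish. Their proofs are in Appendix A.

Throughout, we let the algorithm continue beyond round $T$ and let its final stage last $T$ rounds. This can only increase the regret.

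**Lemma 3.1 (Concentration of Estimates).** Conditionally on the history when it is ordered, the absolute error $\xi$ of an estimate satisfies
$$\mathbb P(\xi>\delta)\le2e^{-2\tau},\qquad \mathbb E(\xi-\delta)_+\le\delta e^{-2\tau},\qquad \mathbb E\xi^2\le2\delta^2 .$$

Call a high answer *wrong* if $\max_{A_m}\mu'_m<\theta_m-2\delta$, and a low answer *wrong* if $\max_{A_m}\mu'_m\ge\theta_m+2\delta$. The *shortfall* of a witness $v$ is $(\theta_m-2\delta-\mu'_m(v))_+$.

**Lemma 3.2 (Credit Test).**

(a) The expected number of wrong answers is at most $10Me^{-\lambda}$. The expected total shortfall is at most $4M\delta e^{-\lambda}$.

(b) Let $n_{m,v}$ and $n_v$ count the local and global pulls of $v$. On every outcome, and for every $m$,
$$\Big(\sum_vn_{m,v}^2\Big)^{1/2}\lesssim\frac{\lambda\sqrt K\alpha^2}{\delta^2},\qquad \Big(\sum_vn_v^2\Big)^{1/2}\lesssim\frac{\lambda\sqrt N\beta^2}{\delta^2}.$$

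(c) There are $O(1+J)$ batches. The largest number of local pulls made by a client in a batch, summed over batches, is $O(\lambda K\alpha^2/\delta^2+J)$.

The remaining lemmas concern one attempt, conditionally on the history before it. An active client *errs* in a played phase $p$ if any of the following occurs:

- one of its answers is wrong;
- its optimal node is in $A_m(p)$ and has an inaccurate screening estimate;
- more than $|S_m(p-1)|/2$ of its nodes have an inaccurate screening estimate.

**Lemma 3.3 (Quality of Surviving Nodes).** There is a constant $B=B(\nu_1,\rho,C)\ge1$ with the following property. If client $m$ completes phases $1,\dots,p$ without erring or retiring, then $S_m(p)$ contains its optimal node, and
$$L_m(p)\le\mu_m^{\prime*}\le L_m(p)+6\varepsilon_p,\qquad |S_m(p)|\le B\varepsilon_p^{-d}.$$

Let $Z=\sum_p\varepsilon_{p-1}\,\#\{m:m\text{ errs in phase }p\}$, and let $Y$ be the total shortfall of all witnesses in the attempt. Let $\Gamma_m=\varepsilon_{k-1}$ if $k$ is the first played phase in which $m$ errs or retires, and $\Gamma_m=0$ if there is no such phase. Put $\Gamma=\sum_m\Gamma_m$.

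**Lemma 3.4 (Cost of Errors).** We have $\mathbb EZ\le\rho M\varepsilon/2$, $\mathbb EY\le M\varepsilon$ and $\mathbb E\Gamma\le2M\varepsilon$. For $p=0$, and after each played phase $p$,
$$\mu_m^{\prime*}-L_m(p)\le6\varepsilon_p+6\Gamma_m\quad\text{for all }m,\qquad \sum_m\Delta_m(y_m)\le6M\varepsilon_p+6\Gamma+Y.\tag{5}$$

**Lemma 3.5 (Completion of an Attempt).** If $\varepsilon\ge4Br$, the attempt aborts with probability at most $\rho/2$.

We can now state the main result.

**Theorem 3.6 (Regret Upper Bound).** Suppose that Assumptions 2.1 and 2.2 hold, and let $r$ be given by (1). For any $r_0\in[1/T,r]$, `PF-Credit` satisfies
$$\mathbb E[R(T)]\le c\,MTr,$$
where $c$ depends only on $\nu_1,\rho,C$. The expected number of communication rounds is $O\big((1+\log(r/r_0))\log\log T\big)$.

The choice $r_0=1/T$ requires neither $d$ nor $C$. The choice $r_0=r$ requires only $d$, and gives $O(\log\log T)$ rounds.

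*Proof.* We first show that an attempt, together with the final stage if it finishes, has expected regret $O(MT\varepsilon)$. Note that $\varepsilon\ge r_0\ge1/T$.

**Number of batches.** Every test has $\log N\le H$. By Lemma 3.2(c), phase $p$ has at most $I_p$ batches, where the deterministic bound $I_p$ is $O(1)$ if $\lambda_p>H$ and $O(\log\log(H+3))$ otherwise.

Phases of the second kind have $\Lambda_p\le H$, and so $H-h_p\lesssim\log H$. There are therefore $O(\log\log(H+3))$ of them, and by (3) each has $\varepsilon_{p-1}\lesssim H^9\rho^H$. Consequently,
$$\sum_pI_p\lesssim\log(H+2),\qquad \sum_p\varepsilon_{p-1}I_p\lesssim1.\tag{6}$$

**Number of pulls.** Put
$$U_p=\frac{\Lambda_p^3T\varepsilon^2}{\varepsilon_p^2},\qquad V_p=\frac{\varepsilon}{\alpha+\varepsilon}MU_p .$$
Local pulls occur only if $\bar K<\infty$, and global pulls only if $\bar N<\infty$. Statements involving an infinite cap are to be omitted below.

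By (3), a played phase has $K\le2\Lambda_p\bar K$, $N\le2\Lambda_p\bar N$ and $q_p\lambda_p\lesssim\Lambda_p^2$. Screening costs the same as the first batch of a test. If $n_{m,v}$ and $n_v$ now count pulls over the whole phase, Lemma 3.2(b) gives
$$\Big(\sum_vn_{m,v}^2\Big)^{1/2}\lesssim\frac{U_p}{\sqrt{\Lambda_p\bar K}},\qquad \Big(\sum_vn_v^2\Big)^{1/2}\lesssim\frac{V_p}{\sqrt{\Lambda_p\bar N}}.\tag{7}$$
Thus each client makes $O(U_p)$ local pulls, and there are $O(V_p)$ global pulls in total. Global pulls are dealt evenly and $V_p\le MU_p$. By Lemma 3.2(c), the phase therefore lasts $O(U_p+I_p)$ rounds on every outcome.

**Screening errors.** For $p\ge2$ and $v\in A_m(p)$, let $v'\in S_m(p-1)$ be the ancestor of $v$. Let $\xi_{m,v'}$ and $\zeta_{v'}$ be the absolute errors of its local and global screening estimates in phase $p-1$.

That screening involved at most $2\Lambda_{p-1}\bar K$ nodes per client, each with at most $2\Lambda_p$ descendants in $A_m(p)$. By (3), $\Lambda_{p-1}\lesssim\Lambda_p^2$. Lemma 3.1 therefore gives
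$$\mathbb E\sum_{v\in A_m(p)}(\xi_{m,v'}+\zeta_{v'})^2\lesssim\Lambda_p\Lambda_{p-1}\bar K\varepsilon_{p-1}^2\lesssim\Lambda_p\bar K(\Lambda_p^2\varepsilon_p)^2 .$$
The same bound holds for the sum of $\zeta_{v'}^2$ over $\bigcup_mA_m(p)$, with $\bar N$ in place of $\bar K$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_vn_{m,v}(\xi_{m,v'}+\zeta_{v'})\lesssim U_p\Lambda_p^2\varepsilon_p,\qquad \mathbb E\sum_vn_v\zeta_{v'}\lesssim V_p\Lambda_p^2\varepsilon_p.\tag{8}$$
For $p=1$ we set these errors to zero. The gap bounds below are then trivial, since every gap is at most $1\le\varepsilon_0$.

We now split the regret of phase $p$ into three parts.

**Exploitation.** By Lemma 3.4 and the bound on the length of the phase, pulls of incumbents have expected regret $O((U_p+I_p)M\varepsilon_{p-1})$.

**Local exploration.** Since $v'$ survived screening,
$$\mu'_m(v')\ge L_m(p-1)-3\varepsilon_{p-1}-\xi_{m,v'}-\zeta_{v'} .$$
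Assumption 2.1 and (5) give
$$\Delta_m(v)\le2\Delta_m(v')+\varepsilon_{p-1}\lesssim\varepsilon_{p-1}+\Gamma_m+\xi_{m,v'}+\zeta_{v'} .$$
By (8) and Lemma 3.4, local pulls have expected regret $O(MU_p\Lambda_p^2\varepsilon_p)$.

**Global exploration.** Suppose that client $m'$ makes a global pull of a node $v\in A_m(p)$. Local estimates never exceed $\alpha$, so the survival of $v'$ for client $m$ implies
$$\mu'_{m'}(v')\ge\beta\mu(v')\ge L_m(p-1)-3\varepsilon_{p-1}-\alpha-\zeta_{v'} .$$
Let $j=\min\{a,p-1\}$. Floors never decrease, so (4) and (5) give
$$L_m(p-1)\ge L_m(j)=L_{m'}(j)\ge\mu_{m'}^{\prime*}-6\varepsilon_j-6\Gamma_{m'} .$$
If $j<p-1$, then $j=a<P$ and $\varepsilon_j<\alpha/\rho$. In either case, Assumption 2.1 yields
$$\Delta_{m'}(v)\lesssim\alpha+\varepsilon_{p-1}+\Gamma_{m'}+\zeta_{v'} .$$
We sum this over the global pulls. The first two terms contribute $O((\alpha+\varepsilon_{p-1})V_p)=O(MU_p\varepsilon_{p-1})$. The third contributes at most $\Gamma$ times the length of the phase. The fourth is bounded in (8).

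**Total for one attempt.** The expected regret of phase $p$ is thus at most a constant times
$$MU_p\Lambda_p^2\varepsilon_p+M\varepsilon_{p-1}I_p=\Lambda_p^{-3}MT\varepsilon+M\varepsilon_{p-1}I_p .$$
The $\Lambda_p$ are distinct terms of the sequence $(\rho^{-s/8})_{s\ge0}$. By (6), the sum over phases is $O(MT\varepsilon+M)=O(MT\varepsilon)$. The final stage adds at most $T\,\mathbb E[6M\varepsilon+6\Gamma+Y]=O(MT\varepsilon)$.

**Total over attempts.** The target $\varepsilon$ grows by a factor $1/\rho$ from one attempt to the next. There are $O(1+\log(r/r_0))$ attempts with $\varepsilon<4Br$, and their targets sum to $O(r)$.

Since $r_0\le r$, the first attempt with $\varepsilon\ge4Br$, if there is one, has $\varepsilon\le4Br/\rho$. By Lemma 3.5, the $k$-th attempt after it starts with probability at most $(\rho/2)^k$. Hence
$$\mathbb E[R(T)]\lesssim MTr\Big(1+\sum_{k\ge0}(\rho/2)^k\rho^{-k}\Big)\lesssim MTr .$$
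The expected number of attempts is $O(1+\log(r/r_0))$. Each uses $O(\log\log T)$ batches, by (6) and $H_0\lesssim\log T$. ∎

For comparison, the analysis of `PF-XAB` has a leading term of order $\beta MT^{(d+2)/(d+3)}\log T$. For fixed $\alpha\in(0,1)$, Theorem 3.6 gives regret *per client* of order
$$T^{\frac{d+1}{d+2}}+\min\Big\{T^{\frac{d+2}{d+3}},\ M^{-\frac1{D+3}}T^{\frac{D+2}{D+3}}\Big\}.$$
The logarithm disappears, and there is a polynomial gain once $M$ exceeds $T^{(D-d)/(d+3)}$. For example, take $d=0$ and $D=1$. The rate per client is then $T^{2/3}$ for $M\le T^{1/3}$, falls as $M^{-1/4}T^{3/4}$ beyond that point, and reaches $\sqrt T$ at $M=T$.

The exponent also drops near either extreme of personalisation. If $\beta\le T^{-1/(2d+4)}$, the regret is $O(MT^{(d+1)/(d+2)})$. If $\alpha\le(MT)^{-1/(d+2)}$, it is $O(M+(MT)^{(d+1)/(d+2)})$, which also sharpens the bound of Li et al. (2024a) at $\alpha=0$.

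## 4 Lower Bound

In this section we show that every term of (1) is necessary. We hide small bumps in a near-optimal set, as is customary for Lipschitz bandits (Kleinberg et al., 2008). The first lemma adapts the argument of Auer et al. (2002) so that the clients who can observe a bump need not be those who benefit from it.

**Lemma 4.1 (Hidden Nodes).** For $g\in[G]$, let $\mathcal V_g$ be a set of $K\ge2$ disjoint nodes, and let $O_g$ and $Q_g$ be non-empty sets of clients. Consider Bernoulli instances with means in $[1/4,3/4]$, indexed by $z_g\in\mathcal V_g\cup\{\emptyset\}$ for $g\in[G]$. Suppose that:

- changing $z_g$ from $\emptyset$ to $v$ alters only the local objectives of $Q_g$, only on $v$, and by at most $\eta$;
- when $z_g=v\in\mathcal V_g$, every client in $O_g$ has gap at least $\delta$ outside $v$.

Draw the $z_g$ independently, equal to $\emptyset$ with probability $1/2$ and otherwise uniform on $\mathcal V_g$. For a given algorithm, let $n_g$ be the expected number of pulls by $Q_g$ inside the nodes of $\mathcal V_g$, conditionally on $z_g=\emptyset$. If $n_g\le K/(48\eta^2)$, then the clients of $O_g$ have total expected regret at least $\delta|O_g|T/8$.

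**Theorem 4.2 (Regret Lower Bound).** There are $c_0,C_0>0$, depending only on $\nu_1$ and $\rho$, such that the following holds for every tree and all $M\ge2$, $T$, $\alpha\in[0,1]$ and $d\in[0,D]$. For any algorithm, even one with unlimited communication, some instance satisfying Assumptions 2.1 and 2.2 with $C=C_0$ has
$$\mathbb E[R(T)]\ge c_0MTr .$$

*Proof.* Let $\kappa=1/32$ and $\sigma=d/D$. All rewards will be Bernoulli, with means within $4\kappa$ of $1/2$.

**Near-optimal sets.** The path of $x$ in the tree defines bits $b_1(x),b_2(x),\dots$. Call position $j$ *free* if $j\le2$ or $\lfloor\sigma j\rfloor>\lfloor\sigma(j-1)\rfloor$, and *fixed* otherwise. The number $f(h)$ of free positions in $[h]$ satisfies $\rho^{-dh}/2\le2^{f(h)}\le4\rho^{-dh}$.

A *pattern* $w$ assigns a bit to each fixed position. Let $\phi_w(x)=\rho^j$, where $j$ is the first fixed position at which $x$ disagrees with $w$, and let $\phi_w(x)=0$ if there is none. Write $\phi$ for the function of the zero pattern. Each $\phi_w$ varies by at most $\rho^h$ on a depth-$h$ node, and has infimum zero on every node that agrees with $w$.

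Two criteria will verify the assumptions.

- Assumption 2.1 holds for client $m$ if $\mu'_m$ varies by at most $\rho^h$ on every depth-$h$ node.
- Assumption 2.2 holds for client $m$ if $\Delta_m\ge\kappa\phi_w/2$ for some $w$. To see this, fix an integer $k$ with $\rho^{-k}>2\nu_1/\kappa$. A point with gap at most $\nu_1\rho^h$ agrees with $w$ up to position $h-k$. At most $2^{k+f(h)}\le2^{k+2}\rho^{-dh}$ nodes of depth $h$ contain such a point, so we take $C_0=2^{k+2}$.

It suffices to treat each non-zero term $u$ of (1) separately. Let $H\ge2$ be the smallest integer with $\rho^H\le u$, so that $\rho^H\ge\rho^2u$. Let $\mathcal V(w)$ consist of the depth-$H$ nodes that agree with $w$ and have $b_1=0$. Its size is
$$K=2^{f(H)-1}\ge\max\{2,\rho^{-dH}/4\}.$$
Both criteria are immediate in the first three cases below.

**The term $u=1/T$.** Give every client the objective $\frac12-\kappa\phi+\kappa\mathbf 1\{b_1=s\}$, where $s$ is a uniform bit. The first round has expected regret at least $\kappa M/2$.

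**The term $u=r_{\rm glob}$.** Take $G=1$, $O_1=Q_1=[M]$, $\mathcal V_1=\mathcal V(0)$ and $\eta=\delta=\kappa\rho^H$. Give every client the objective $\frac12-\kappa\phi+\eta\mathbf 1_{z_1}$. Then
$$K/(48\eta^2)\ge5u^{-(d+2)}\ge MT\ge n_1,$$
and Lemma 4.1 gives regret at least $\delta MT/8\gtrsim MTu$.

**The term $u=r_{\rm loc}$.** Take $G=\lfloor M/2\rfloor$, $O_g=\{2g-1\}$, $Q_g=\{2g-1,2g\}$ and $\mathcal V_g=\mathcal V(0)$. Let $\delta=\kappa\rho^H$ and $\eta=\delta/\alpha\le\kappa$. Start every client from $\frac12-\kappa\phi$. Add $\eta\mathbf 1_{z_g}$ for client $2g-1$ and subtract it for client $2g$.

The global objective is unchanged, so the two personalised objectives change by $\pm\delta\mathbf 1_{z_g}$. Moreover,
$$K/(48\eta^2)\ge5\alpha^2u^{-(d+2)}\ge2T\ge n_g .$$
Lemma 4.1 gives regret at least $G\delta T/8\gtrsim MTu$.

**The term $u=r_{\rm col}$.** Here $\rho^H\le\min\{\alpha,\beta\}$. Let $H'\ge2$ be the smallest integer with $\rho^{H'}\le\alpha$. Then $H'\le H$ and $\rho^{H'}\ge\rho^2\alpha$. The number $F$ of patterns that vanish outside $(H',H]$ satisfies
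$$F\ge2^{(1-\sigma)(H-H')-1}\gtrsim(\alpha/u)^{D-d},$$
and each such pattern has $|\phi_w-\phi|\le\alpha$.

Choose $G=\min\{\lfloor M/2\rfloor,F\}$ distinct patterns $w_g$ of this kind. The sets $\mathcal V_g=\mathcal V(w_g)$ are disjoint. Split $\lfloor M/2\rfloor$ of the clients into groups $O_1,\dots,O_G$, each of size at least $M/(6G)$. Let $Q$ contain the remaining clients, and set $Q_g=Q$. Define
$$\psi_m=\kappa(\phi-\phi_{w_g})/\alpha\quad(m\in O_g),\qquad \psi_m=-\kappa\mathbf 1\{b_1=0\}\quad(m\in Q),$$
and let $\bar\psi=\frac1M\sum_m\psi_m$. With $\chi=\sum_g\mathbf 1_{z_g}$ and $\eta=\kappa\rho^H/(6\beta)$, the local objectives are
$$\mu_m=\tfrac12-\kappa\phi+\psi_m-\beta\bar\psi+\eta\chi\mathbf 1\{m\in Q\}.$$
Put $\delta=\beta\eta|Q|/M\in[\kappa\rho^H/12,\ \kappa\rho^H/6]$. The terms in $\bar\psi$ cancel in the personalised objectives, leaving
$$\mu'_m=\begin{cases}\frac12-\kappa\phi_{w_g}+\delta\chi,&m\in O_g,\\[2pt] \frac12-\kappa\phi-\kappa\alpha\mathbf 1\{b_1=0\}+(\alpha\eta+\delta)\chi,&m\in Q.\end{cases}$$

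For $m\in O_g$, the first criterion holds. On the nodes of the other groups we have $\phi_{w_g}\ge\rho^H$, and hence $\delta\le\kappa\phi_{w_g}/2$. It follows that $\Delta_m\ge\kappa\phi_{w_g}/2$ everywhere, and that $\Delta_m\ge\delta$ outside $z_g$ when $z_g\ne\emptyset$.

For $m\in Q$, we have $\alpha\eta+\delta\le\kappa\alpha/3$. Hence $\Delta_m\ge\kappa\phi$ everywhere, and $\Delta_m\ge2\kappa\alpha/3$ on $\{b_1=0\}$. For $x,y$ in a depth-$h$ node within that half,
$$\Delta_m(y)-\Delta_m(x)\le\kappa\rho^h+\kappa\alpha/3\le\tfrac12\rho^h+\tfrac12\Delta_m(x).$$
On all other nodes the variation is at most $\rho^h$. Both assumptions therefore hold for every client.

Now fix $g$. If $n_g\le K/(48\eta^2)$, then Lemma 4.1 shows that $O_g$ has expected regret at least $\delta MT/(48G)$. Otherwise, the pulls by $Q$ inside $\mathcal V_g$ have expected regret at least $\kappa\alpha K/(144\eta^2)$. These contributions concern different pulls for different $g$. Summing them, the expected regret under the prior is at least
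$$\min\Big\{\frac{\delta MT}{48},\frac{\kappa\alpha GK}{144\eta^2}\Big\}\gtrsim\min\Big\{MTu,\ \frac{M\alpha\beta^2}{u^{d+2}},\ \frac{\alpha^{1+D-d}\beta^2}{u^{D+2}}\Big\}=MTu,$$
by the definition of $r_{\rm col}$. ∎

**Remark 4.3.** For $\alpha\in(0,1)$, the same proof works with $\kappa=\alpha\beta/32$. Every *local* objective then also varies by at most $\rho^h$ on depth-$h$ nodes. With $c_0$ and $C_0$ now depending on $\alpha$, the lower bound therefore persists when smoothness is required of both the local and the personalised objectives. In particular, for fixed $M$ and $\alpha\in(0,1)$, the exponent of Arabzadeh et al. (2024) cannot be lowered.

## 5 Conclusion

We have shown that the minimax regret of the personalised federated XAB is of order $MTr$, with $r$ given by (1), for every fixed $C\ge C_0$. The near-optimality dimension governs small federations. In large ones the dimension of the partition also matters, because the clients' near-optimal regions must overlap and exploration can be shared.

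Our results are theoretical, and the constants have not been optimised. It remains open whether the same regret can be attained in $O(\log\log T)$ rounds when $d$ is unknown, and how few rounds suffice in each regime.

## A Supplementary Proofs

### A.1 Proof of Lemma 3.1

We show that $\mathbb P(\xi>u\delta)\le2e^{-2\tau u^2}$ for $u\ge1$. The three claims follow by setting $u=1$ and by integrating this tail.

An estimate set to zero has error at most $\delta$. For a sampled local estimate, the bound follows from Hoeffding's inequality. The same is true of a global estimate whose number $n$ of pulls is a multiple of $M$, since all clients then contribute equally.

If $n<M$, the contributing clients form a uniform sample without replacement. Theorem 4 of Hoeffding (1963) states that a continuous convex function of such a sample sum has expectation no larger than under sampling with replacement. The centred sum of their means $\mu_m(v)$ therefore has moment generating function at most $e^{ns^2/8}$.

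Conditionally on the sample, the reward noise obeys the same bound. The centred sum of rewards thus has moment generating function at most $e^{ns^2/4}$. The mean reward deviates from $\mu(v)$ by more than $t$ with probability at most $2e^{-nt^2}$. Take $t=u\delta/\beta$. ∎

### A.2 Proof of Lemma 3.2

Sums over $\tau$ run through $\lambda,\lambda^2,\lambda^4,\dots$. Consecutive terms differ by at least $2$, so $\sum_\tau e^{-\tau}\le2e^{-\lambda}$ and $\sum_\tau\tau^2e^{-\tau/2}=O(1)$. Each pair and each node receives at most one estimate of each strength.

(a) A wrong low answer requires the client's best node in $A_m$ to be deleted in step 2. One of the estimates for that fixed node must then be inaccurate. This has probability at most $\sum_\tau4e^{-2\tau}\le2e^{-\lambda}$.

A client that wrongly answers high spends its whole unit of credit on pairs that have an inaccurate estimate at the time of spending. The number of such clients is therefore at most the total capacity of the inaccurate estimates. By Lemma 3.1, this has expectation at most
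$$\sum_\tau2e^{-2\tau}\Big(MK\cdot\frac{e^\tau}{K}+N\cdot\frac{Me^\tau}{N}\Big)\le8Me^{-\lambda}.$$
Adding the two kinds of error proves the first claim.

Whenever credit is spent on $(m,v)$, its score is at least $\theta_m$. If $\xi$ and $\zeta$ are the current absolute errors of its estimates, then
$$(\theta_m-2\delta-\mu'_m(v))_+\le(\xi-\delta)_++(\zeta-\delta)_+ .$$
After averaging over the witnesses, the total shortfall is at most the sum, over all estimates, of capacity times $(\text{error}-\delta)_+$. Its expectation is at most $2M\delta\sum_\tau e^{-\tau}\le4M\delta e^{-\lambda}$.

(b) An estimate of strength $\tau$ uses at most $3\tau\alpha^2/\delta^2$ pulls if it is local, and at most $6\tau\beta^2/\delta^2$ if it is global. A client spends at most one unit, so it fills at most $Ke^{-\tau}$ local estimates of strength $\tau$. The triangle inequality gives
$$\Big(\sum_vn_{m,v}^2\Big)^{1/2}\le\frac{3\alpha^2\sqrt K}{\delta^2}\Big(\lambda+\sum_\tau\tau^2e^{-\tau/2}\Big).$$
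The clients together spend at most $M$ units, so at most $Ne^{-\tau}$ global estimates of strength $\tau$ become full. The second bound follows in the same way.

(c) The case $J=0$ is immediate, so let $J\ge1$. By the count in (b), each client's replacements need $O(K\alpha^2/\delta^2)$ local pulls in total. A client skips an iteration only after using its whole quota, so it skips $O(J)$ iterations.

Fix a pair that is live at the start of the last iteration. In each earlier iteration that its client did not skip, one of its estimates was full after step 3 and was replaced. Only estimates with $\tau\le\log N$ can become full, so this happens at most $2J$ times. There are therefore $O(1+J)$ iterations.

The first batch has at most $3\lambda K\alpha^2/\delta^2$ local pulls per client. Adding the quotas of the later batches proves the last claim. ∎

### A.3 Proof of Lemma 3.3

Fix an integer $k$ with $\rho^{-k}\ge11$, and let $B=2^{k+1}C\nu_1^d$. At most $2^kC\rho^{-dh_p}=B\varepsilon_p^{-d}/2$ nodes of depth $h_p$ have gap at most $11\varepsilon_p$. This follows from Assumption 2.2 at depth $h_p-k$, and is trivial when $h_p<k$.

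We use induction on $p$. The claims hold for $p=0$, since $\varepsilon_0=\nu_1\ge1$. Suppose that they hold for $p-1$. Then $A_m(p)$ contains the optimal node, whose gap is at most $\varepsilon_p$.

No high answer is wrong, so $L_m(p)\le\mu_m^{\prime*}$. If $s_m<q_p$, the low answer in test $s_m+1$ is not wrong, so
$$\mu_m^{\prime*}\le L_m(p-1)+(s_m+4)\varepsilon_p\le L_m(p)+6\varepsilon_p .$$
If $s_m=q_p$, then $\mu_m^{\prime*}\le L_m(p-1)+6\varepsilon_{p-1}\le L_m(p)+2\varepsilon_p$.

The screening score of the optimal node is at least $\mu_m^{\prime*}-3\varepsilon_p\ge L_m(p)-3\varepsilon_p$, so that node survives. A survivor with accurate estimates has value at least $L_m(p)-5\varepsilon_p$, and hence gap at most $11\varepsilon_p$. Therefore
$$|S_m(p)|\le\tfrac12B\varepsilon_p^{-d}+\tfrac12|S_m(p-1)|\le B\varepsilon_p^{-d}.\qquad∎$$

### A.4 Proof of Lemma 3.4

A given pair has an inaccurate screening estimate with probability at most $4e^{-2\lambda_p}$. By (3) and Markov's inequality, the third kind of error has probability at most $16\Lambda_pe^{-2\lambda_p}$. Together with Lemma 3.2(a), this bounds the expected number of clients that err in phase $p$ by
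$$M(10q_p+4+16\Lambda_p)e^{-\lambda_p}\le90\rho^{-1}M\Lambda_pe^{-\lambda_p}.$$
Since $\varepsilon_p=\Lambda_p^8\varepsilon$, inequalities (2) and (3) give
$$\mathbb EZ\le\frac{90M\varepsilon}{\rho^2}\sum_p\Lambda_p^{10}e^{-\lambda_p}\le\frac{\rho M\varepsilon}2,\qquad \mathbb EY\le\sum_p4q_pM\varepsilon_pe^{-\lambda_p}\le M\varepsilon .$$
Retirements in played phases add less than $M\varepsilon$ to $W$. Hence $\Gamma\le Z+M\varepsilon$, and $\mathbb E\Gamma\le2M\varepsilon$.

If $m$ has neither erred nor retired by the end of phase $p$, the first inequality in (5) follows from Lemma 3.3. If it first did so in phase $k\le p$, then
$$L_m(p)\ge L_m(k-1)\ge\mu_m^{\prime*}-6\Gamma_m .$$
Finally, $(L_m(p)-\mu'_m(y_m))_+$ is zero for the initial incumbent, and otherwise equals the shortfall of the witness $y_m$. Summing over $m$ gives the second inequality. ∎

### A.5 Proof of Lemma 3.5

We show that a client can be retired only after it has erred. Suppose instead that $m$ is about to be retired in phase $p$ and has not erred. Let $K'$ and $N'$ be the maximum size and the union size of the sets of the clients still active.

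Client $m$ has a largest set, so Lemma 3.3 gives
$$K'\le B\varepsilon^{-d},\qquad N'\le MB\varepsilon^{-d}.$$
Let $j=\min\{a,p-1\}$. By (4), every active set consists of descendants of $S_m(j)$. Hence also
$$N'\le B\varepsilon_j^{-d}\,2^{h_{p-1}-h_j}\le B\varepsilon_a^{-d}\,2^{H-h_a}=B\varepsilon_a^{D-d}\varepsilon^{-D}.$$

We check that neither cap is exceeded, using $\varepsilon\ge4Br$.

- If $\bar K$ is finite, then $r_{\rm loc}\le\varepsilon<\alpha$. Thus $r_{\rm loc}$ equals its second entry, and $\varepsilon^{d+2}\ge4B\alpha^2/T$. This gives $\bar K\ge K'$.
- If $\bar N$ is finite and $\varepsilon\ge\alpha$, then $a=P$ and $N'\le B\varepsilon^{-d}$. Since $\varepsilon\ge4Br_{\rm glob}$, we have $\bar N\ge MT\varepsilon^2/2\ge N'$.
- If $\bar N$ is finite and $\varepsilon<\alpha$, then $r_{\rm col}<\min\{\alpha,\beta\}$, so $r_{\rm col}$ equals one of its last two entries. Therefore
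$$\bar N\ge\frac{MT\varepsilon^3}{2\alpha\beta^2}\ge2B\min\{M\varepsilon^{-d},\ \alpha^{D-d}\varepsilon^{-D}\}\ge N',$$
where the last step uses $\varepsilon_a<\alpha/\rho$ and $\rho^{-D}=2$.

This contradicts the retirement of $m$. Every retired client has therefore erred in an earlier phase, so $W\le Z$. By Markov's inequality and Lemma 3.4, $\mathbb P(W\ge M\varepsilon)\le\rho/2$. ∎

### A.6 Proof of Lemma 4.1

Fix the coordinates other than $z_g$, and let $\mathbb P_v$ and $\mathbb P_\emptyset$ be the laws of the joint history of all clients. Let $N_v$ count the pulls by $Q_g$ inside $v$. Let $F_v$ be the fraction of the pulls by $O_g$ that fall inside $v$.

Bernoulli laws with means in $[1/4,3/4]$ at distance at most $\eta$ have divergence at most $6\eta^2$. The chain rule gives $\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_v)\le6\eta^2\,\mathbb E_\emptyset N_v$, and Pinsker's inequality gives
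$$\mathbb E_vF_v\le\mathbb E_\emptyset F_v+\sqrt{3\eta^2\,\mathbb E_\emptyset N_v}.$$
Average over $v$ and over the other coordinates. Since $\sum_vF_v\le1$, Jensen's inequality yields
$$\mathbb E[F_{z_g}\mid z_g\ne\emptyset]\le\frac1K+\sqrt{\frac{3\eta^2n_g}{K}}\le\frac34 .$$
The event $z_g\neq\emptyset$ has probability $1/2$, and on it every pull by $O_g$ outside $z_g$ costs at least $\delta$. ∎

### A.7 Example for Remark 2.3

Take $\mathcal X=[0,1]$ with its usual distance and dyadic partition, $M=2$ and $\alpha=1/2$. For $z\in(0,1/14)$, let $\mu_1(x)=1-x/2$ and $\mu_2(x)=(1+x)/2$, except that $\mu_2(z)=(2+z)/3$.

The function $\mu_1$ is Lipschitz. The local gap $g=1-\mu_2$ lies between $(1-x)/3$ and $(1-x)/2$, so
$$g(y)\le\tfrac32g(x)+\tfrac12|x-y|\le g(x)+\max\{g(x),|x-y|\}.$$
Both local objectives are thus weakly Lipschitz. Each personalised objective is linear with non-zero slope away from the single point $z$, so it has near-optimality dimension zero.

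However, $\mu'_1(x)=7/8-x/4$ for $x\ne z$, whereas $\mu'_1(z)=7/8+(1-7z)/24\ge7/8+1/48$. If $z$ is drawn uniformly, any algorithm almost surely never pulls it, and so has regret at least $T/48$.
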